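\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{openquestion}{Open Question}

\newcommand{\fpt}{\textsf{FPT}}
\newcommand{\wah}{\textsf{W[1]}-hard}
\newcommand{\wbh}{\textsf{W[2]}-hard}
\newcommand{\wind}[1]{\textsc{#1-Multiwinner}}
\newcommand{\kb}{\overline{k}}
\newcommand{\dv}{\triangle_{\mathrm{V}}}
\newcommand{\dc}{\triangle_{\mathrm{C}}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\problembox}[4]{\begin{center}\begin{tabular}{|ll|}\hline
\multicolumn{2}{|l|}{\textsc{#1}}\\ \hline
\textbf{Input:} & \parbox[t]{0.78\textwidth}{#2\vspace*{1mm}}\\
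\textbf{#3:} & \parbox[t]{0.78\textwidth}{#4\vspace*{1mm}}\\ \hline
\end{tabular}\end{center}}

\title{Parameterized Complexity of Multiwinner Determination:\\
A Dichotomy for PAV on All Subgraph-Closed Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winner determination under proportional approval voting (PAV) is {\wah} with respect to the number~$k$ of winners, and with respect to the number~$\kb$ of losers. We determine exactly which subgraph-closed restrictions on the incidence graph of the distinct ballots remove this hardness. There are two obstructions, and they are the same for both parameters: the election whose ballots are the edges of a clique, and the election whose ballots are the edges of a biclique together with one of its sides. The problem is fixed-parameter tractable if both are bounded in size, and {\wah} otherwise. The dichotomy also holds on all hereditary domains of bounded semi-ladder index that are closed under duplicating votes. For the parameter~$k$ it extends, with modified obstructions, to every Thiele rule with infinitely many distinct weights. For every Thiele rule other than approval voting, we also identify the weakest structural parameter that gives fixed-parameter tractability together with~$k$, among those that are monotone under subgraphs and grow boundedly when a vote is added. As a by-product, \textsc{Partial Dominating Set} is fixed-parameter tractable on graphs that exclude a fixed once-subdivided biclique as a subgraph. This extends the known result for nowhere dense classes.
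\medskip

\noindent\textbf{Keywords:} multiwinner voting, proportional approval voting, Thiele rules, maximum coverage, fixed-parameter tractability, dichotomy, incidence graph
\end{abstract}

\section{Introduction}
Proportional approval voting (PAV), Chamberlin--Courant approval voting (CCAV), and minimax approval voting (MAV) are among the best studied rules for electing a committee from approval ballots. Their winners are hard to compute, and a small committee does not help: the three problems are {\wah} or {\wbh} with respect to the committee size~$k$~\cite{AGG,BSU,MNS}. They are also {\wah} with respect to the number~$\kb$ of candidates who are not elected~\cite{YW}.

Yang and Wang~\cite{YW} set out to find as many tractable parameterizations of these rules as possible. In particular, they combined~$k$ and~$\kb$ with parameters of the incidence graph, which joins every vote to the candidates it approves. The outcome depends on the parameter. For instance, CCAV is tractable when~$k$ is combined with the maximum degree of a candidate, but not when it is combined with the maximum degree of a vote. Each combination in their study and its successors~\cite{GJS,LS} comes with its own algorithm or reduction. Behind these case studies is a single question:
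\begin{quote}
\emph{Which restrictions of the incidence graph make winner determination fixed-parameter tractable in the number of winners, or in the number of losers?}
\end{quote}

We answer it for PAV and every subgraph-closed restriction on the incidence graph of the distinct ballots. Let~$\KK_t$ be the election with~$t$ candidates and one vote for each pair of them. Let~$\HH_t$ have two groups~$L$ and~$R$ of~$t$ candidates, one vote $\{x,y\}$ for each $x\in L$ and $y\in R$, and one further vote approving exactly~$L$. If the restriction rules out both~$\KK_t$ and~$\HH_t$ for some~$t$, then a winning committee can be computed in time $k^{O(k)}$ times a polynomial, and also in time $\kb^{O(\kb)}$ times a polynomial. In every other case the problem is {\wah} for both parameters.

The tractable side comes from one short branching algorithm, which works for arbitrary concave satisfaction functions. It covers bounded candidate degree, bounded treewidth, and all nowhere dense classes of incidence graphs. It does not stop there, although nowhere denseness is the limit for first-order model checking on subgraph-closed classes~\cite{GKS}. The reason is that, under a concave rule, two committee members can only lose by sharing a supporter. Long paths in the incidence graph then carry no useful information.

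The same algorithm classifies the structural parameters that are monotone under subgraphs and grow boundedly when a vote is added. Unless $\fpt=\textsf{W[1]}$, such a parameter makes PAV or CCAV tractable in combination with~$k$ if and only if it bounds the size of the once-subdivided bicliques whose branch vertices are candidates.

\bigskip
\noindent\textit{Organization.}
Section~\ref{sec-pre} fixes the terminology. Section~\ref{sec-related} compares our results with earlier ones, and Table~\ref{tab} lists them. Section~\ref{sec-alg} presents the algorithm. Section~\ref{sec-domains} proves the dichotomies for domains, and Section~\ref{sec-par} those for structural parameters. Section~\ref{sec-con} describes the cases that remain open.

\section{Preliminaries}
\label{sec-pre}

\subsection{Elections}
An \emph{election} $E=(C,V)$ consists of a set~$C$ of~$m$ candidates and a multiset~$V$ of~$n$ votes, each a subset of~$C$. Its size is $\|E\|=m+n+\sum_{v\in V}|v|$. A \emph{$k$-committee} is a set of~$k$ candidates, and $\kb=m-k$. As in~\cite{YW}, $\dv$ is the largest size of a vote, and~$\dc$ is the largest number of votes that contain one candidate.

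A \emph{Thiele rule} is given by a computable sequence~$\lambda$ of rational weights $\lambda_1\ge\lambda_2\ge\dots\ge0$. It selects the $k$-committees~$W$ of maximum score
\[\sum_{v\in V}\bigl(\lambda_1+\dots+\lambda_{|v\cap W|}\bigr).\]
PAV has $\lambda_i=1/i$, and CCAV has $\lambda=(1,0,0,\dots)$. A constant sequence gives approval voting, which is polynomial-time computable. We therefore assume throughout that~$\lambda$ is not constant. The \emph{offset} of~$\lambda$ is the integer $a\ge0$ with
\[\lambda_1=\dots=\lambda_{a+1}>\lambda_{a+2}.\]
Both PAV and CCAV have offset~$0$, and a reader interested only in these rules may put $a=0$ everywhere. MAV is not a Thiele rule. It minimizes the largest Hamming distance $|v|+k-2|v\cap W|$ between~$W$ and a vote~$v$.

\problembox{$\tau$-Multiwinner}{An election $(C,V)$, an integer $k\le|C|$, and a rational number~$d$.}{Question}{Does some $k$-committee have score at least~$d$ (if~$\tau$ is a Thiele rule), or distance at most~$d$ from all votes (if~$\tau$ is MAV)?}

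\subsection{Graphs and Domains}
The \emph{incidence graph} of~$E$ is the bipartite graph on $C\cup V$ in which~$c$ and~$v$ are adjacent when $c\in v$. We identify an election with its incidence graph. Subgraphs and isomorphisms always respect the two sides. We write~$\omega$ for the treewidth of this graph and~$\alpha$ for the size of its largest matching.

An election \emph{contains} another one if the latter can be obtained, up to isomorphism, by deleting votes and candidates. A deleted candidate is removed from every vote. In passing to a \emph{subgraph} one may also delete single approvals.

A \emph{domain} is a class of elections that is closed under containment and under duplicating votes. Let~$\mathcal{G}$ be a class of incidence graphs that is closed under subgraphs. The elections that lie in~$\mathcal{G}$ after repeated votes are removed form a domain. We call the domains of this form \emph{subgraph-closed}.

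The \emph{height} of an election is the largest~$h$ for which there are votes $v_1,\dots,v_h$ with
\[C\supsetneq v_1\supsetneq v_1\cap v_2\supsetneq\dots\supsetneq v_1\cap\dots\cap v_h.\]
This is the semi-ladder index of~\cite{FPST}; see also~\cite{Gui}. It does not change when votes or candidates are cloned. For example, party-list elections have height at most~$2$.

\begin{observation}
\label{obs-height}
An election of height at least~$2s$ has~$s$ pairwise different votes with~$s$ candidates in common. Hence a subgraph-closed domain either has bounded height or consists of all elections.
\end{observation}
\begin{proof}
In a chain of length~$2s$, the votes $v_1,\dots,v_s$ are different and their intersection shrinks~$s$ more times. If the height is unbounded, then~$\mathcal{G}$ includes all complete bipartite graphs, and so all incidence graphs.
\end{proof}

We now define the obstructions. Let $A,X,L,R$ be disjoint sets with $|A|=a$ and $|X|=|L|=|R|=t$.
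\begin{description}
\item[Clique.] $\KK_t^a$ has candidates $A\cup X$ and a vote $A\cup\{x,y\}$ for every two distinct $x,y\in X$.
\item[Biclique.] $\BB_t^a$ has candidates $A\cup L\cup R$ and a vote $A\cup\{x,y\}$ for every $x\in L$ and $y\in R$.
\item[Biclique with a hub.] An $\HH_t^a$ consists of $\BB_t^a$ and one more vote $A'\cup L$, where $A'\subseteq A$. This vote is the \emph{hub}.
\end{description}
There are $a+1$ versions of~$\HH_t^a$, one for each value of~$|A'|$. We omit the superscript when $a=0$. The incidence graph of~$\BB_t$ is $K_{t,t}$ with every edge subdivided once.

For $t\ge2$, an election is \emph{$(t,a)$-tame} if its height is less than~$t$ and it contains neither~$\KK_t^a$ nor any~$\HH_t^a$. It is then $(t',a)$-tame for all $t'\ge t$. A domain is \emph{$a$-obstructed} if, for every~$t$, it includes~$\KK_t^a$ or some~$\HH_t^a$.

\subsection{Parameterized Complexity and Combinatorial Tools}
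A problem is \emph{fixed-parameter tractable} (\fpt) with respect to~$\kappa$ if it can be solved in time $g(\kappa)$ times a polynomial in the input size, for a computable function~$g$. We refer to~\cite{CFK} for parameterized reductions and for the \textsf{W[1]}-hardness of \textsc{Clique} and \textsc{Independent Set}. We use three further results.

\begin{lemma}[Lin~\cite{Lin}]
\label{lem-lin}
Deciding whether a bipartite graph has a subgraph $K_{\kappa,\kappa}$ is {\wah} with respect to~$\kappa$.
\end{lemma}

\begin{lemma}[K\H{o}v\'ari, S\'os, and Tur\'an~\cite{KST}]
\label{lem-kst}
A bipartite graph with~$s$ vertices on each side and no subgraph $K_{r,r}$ has at most $2r\,s^{2-1/r}$ edges.
\end{lemma}

\begin{lemma}[Product Ramsey theorem; see~\cite{GRS}]
\label{lem-ramsey}
Given $k,h,c,M$, one can compute an integer~$N$ with the following property. Let $T_1,\dots,T_\ell$ be disjoint sets of size~$N$, where $\ell\le k$, and color the subsets of $\bigcup_iT_i$ of size at most~$h$ with~$c$ colors. Then there are sets $T_i'\subseteq T_i$ of size~$M$ such that the color of a set $Q\subseteq\bigcup_iT_i'$ of size at most~$h$ depends only on the numbers $|Q\cap T_i'|$.
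\end{lemma}

\section{Related Works and Our Contributions}
\label{sec-related}

\subsection{Combined Parameters}
Yang and Wang~\cite{YW} showed that MAV and CCAV are {\fpt} with respect to $k+\dc$ and $\kb+\dc$, and that MAV and PAV are {\fpt} with respect to $k+\omega$. They left PAV open for $\kb+\dc$. Gupta et al.~\cite{GJS} and Lassota and Sornat~\cite{LS} later proved that Thiele rules are {\fpt} with respect to $k+\dc$. On the negative side, PAV and CCAV are {\wah} for~$k$, and all three rules are {\wah} for~$\kb$, even when every vote has size two~\cite{AGG,YW}.

All these tractability results are special cases of Corollary~\ref{cor-sigma}, though our running times are larger. The corollary also settles the open case. The hardness results correspond to the obstruction~$\KK_t$. We show that, on subgraph-closed domains and on domains of bounded height, PAV has exactly one further source of hardness, namely~$\HH_t$. Neither obstruction can be dropped from the list, since no~$\KK_t$ contains~$\HH_3$ and no~$\HH_t$ contains~$\KK_4$.

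\subsection{Structural Parameters}
\wind{CCAV} is the \textsc{Maximum Coverage} problem. When the votes are the closed neighborhoods of a graph, it is \textsc{Partial Dominating Set}. With respect to~$k$, the latter problem is {\fpt} on graphs excluding a fixed minor~\cite{AFS} and {\wah} on graphs of bounded degeneracy~\cite{GV}. The strongest exact result for sparse classes that we know is due to Dreier, Mock, and Rossmanith~\cite{DMR}. They solve it, along with other counting problems, in almost linear {\fpt} time on nowhere dense classes. We need to exclude only a once-subdivided biclique, and our algorithm takes linearly many steps for fixed parameter values. Unlike theirs, it depends on concavity.

Excluding an unsubdivided biclique is not enough for an exact algorithm, as~$\KK_t$ shows. It is enough for parameterized approximation schemes, both for \textsc{Maximum Coverage}~\cite{JKP} and for Thiele rules~\cite{GJS}. Kar, Saha, and Sahu~\cite{KSS} study approximate covering under a bounded semi-ladder index.

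Our algorithm builds on two known ideas. The first is the implicit branching of Amini, Fomin, and Saurabh~\cite{AFS}: if enough of the most valuable items are independent, then some optimal solution uses one of the most valuable items. The second is to bound the depth of a search by the semi-ladder index, as in the work of Fabia\'nski et al.~\cite{FPST} and Guillemot~\cite{Gui} on domination and covering. Implicit branching alone fails when the most valuable candidates all share supporters. We choose them so that they do not, and branch on the votes that had to be skipped. These votes later serve as the hubs of the second obstruction.

\subsection{Other Related Works}
Thiele rules are polynomial-time computable on the candidate interval domain~\cite{Pet} and on the voter interval domain~\cite{ALSV,MS}. \textsc{Partial Dominating Set} has also been solved on graphs of bounded twin-width~\cite{BMR}. These classes have unbounded height, so the results are incomparable with ours. Avramidis et al.~\cite{ALSV} ask for a characterization of the domains on which Thiele rules are polynomial-time computable. Theorems~\ref{thm-k} and~\ref{thm-pav-dual} answer the parameterized counterpart of this question for the rules and domains listed in Table~\ref{tab}.

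\begin{table}[ht]
\caption{Our dichotomies. The problem is {\fpt} under the condition in the last column and {\wah} otherwise. The integer~$a$ is the offset of the rule. In the last two rows, $p$ is any structural parameter in the sense of Section~\ref{sec-par}.}
\label{tab}
\medskip
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{3.1cm}|c|p{3.7cm}|p{5.5cm}|}\hline
rule & parameter & domain & condition\\ \hline
PAV & $k$ or $\kb$ & subgraph-closed, or of bounded height & omits $\KK_t$ and $\HH_t$ for some $t$ (Thms.~\ref{thm-k} and~\ref{thm-pav-dual})\\ \hline
Thiele, infinitely many weights & $k$ & subgraph-closed, or of bounded height & omits $\KK_t^a$ and every $\HH_t^a$ for some $t$ (Thm.~\ref{thm-k})\\ \hline
MAV & $k$ & subgraph-closed & omits some election (Thm.~\ref{thm-mav})\\ \hline
CCAV & $\kb$ & arbitrary & omits some $\KK_t$ (Thm.~\ref{thm-cc-dual})\\ \hline\hline
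any Thiele rule & $k+p$ & all elections & $p(\BB_t^a)$ is unbounded (Thm.~\ref{thm-par})\\ \hline
PAV & $\kb+p$ & all elections & $p(\BB_t)$ is unbounded (Thm.~\ref{thm-par})\\ \hline
\end{tabular}
\end{table}

\section{An Algorithm for Tame Elections}
\label{sec-alg}
We solve a problem that covers the selection of winners and the selection of losers at once. A function~$f$ on an interval of integers is \emph{concave} if $f(j+1)-f(j)$ is nonincreasing in~$j$. It need not be monotone.

\problembox{Concave Committee}{An election $E=(C,V)$, integers $1\le k\le|C|$ and $a\ge0$, and for each $v\in V$ a concave function $f_v\colon\{0,\dots,\min\{|v|,k\}\}\to\mathbb{Q}$ that is affine on the arguments up to $a+1$.}{Task}{Find a $k$-committee~$W$ that maximizes $f(W)=\sum_{v\in V}f_v(|v\cap W|)$.}

For $a=0$ the last condition on~$f_v$ is void. Below, adding, subtracting, or comparing two scores counts as one step. All numbers that occur have polynomial length.

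\begin{theorem}
\label{thm-alg}
There are a computable function~$g$ and a deterministic algorithm for \textsc{Concave Committee} that takes at most $g(k,t,a)\cdot\|E\|$ steps whenever~$E$ is $(t,a)$-tame. The algorithm is not given~$t$. For $a=0$ one can take $g=(kt)^{O(kt^{10})}$.
\end{theorem}

\subsection{The Search Tree}
A vote~$v$ \emph{splits} a set $P\subseteq C$ if $v\cap P\ne\emptyset$ and $P\not\subseteq v$. It \emph{separates} two sets if it includes one of them and is disjoint from the other. A \emph{piece} of~$P$ is either a one-element subset of~$P$, or a set $v\cap P$ where~$v$ splits~$P$.

A \emph{state} consists of a set~$S$ of elected candidates, \emph{cells} $P_1,\dots,P_\ell\subseteq C$, and \emph{quotas} $q_1,\dots,q_\ell$, subject to three conditions:
\begin{itemize}
\item the sets $S,P_1,\dots,P_\ell$ are pairwise disjoint;
\item $1\le q_i\le|P_i|$ for every~$i$, and $|S|+\sum_iq_i=k$;
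\item every two cells are separated by some vote.
\end{itemize}
A $k$-committee~$W$ \emph{fits} the state if $S\subseteq W$ and $|W\cap P_i|=q_i$ for all~$i$. The \emph{initial state} has $S=\emptyset$ and the single cell~$C$ with quota~$k$. All $k$-committees fit it.

A state is \emph{refined along} a piece~$X$ of a cell~$P_i$ as follows. If $X=\{c\}$, we move~$c$ from~$P_i$ to~$S$ and decrease~$q_i$ by one. Otherwise, we choose $q\in\{1,\dots,q_i\}$ and replace~$P_i$ by the cell~$X$ with quota~$q$ and the cell $P_i\setminus X$ with quota $q_i-q$. In both cases, a cell with quota~$0$ is dropped, and the refinement is discarded if a quota exceeds the size of its cell.

Every refinement is a state. Indeed, subsets of separated sets are separated, and the vote that defines~$X$ separates~$X$ from $P_i\setminus X$. There are at most~$k$ refinements along~$X$. A committee fits one of them if and only if it fits the original state and meets~$X$.

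\begin{lemma}
\label{lem-depth}
If~$E$ has height less than~$t$, then every sequence of refinements from the initial state has length at most~$kt$.
\end{lemma}
\begin{proof}
We give each cell a rank. The cell~$C$ has rank~$0$. When~$P$ is replaced by $v\cap P$ and $P\setminus v$, the rank of $v\cap P$ is that of~$P$ plus one. In all other cases a cell inherits the rank of the cell it comes from.

By induction, a cell of rank~$\rho$ lies in the last set of a chain $C\supsetneq v_1\supsetneq\dots\supsetneq v_1\cap\dots\cap v_\rho$. This is because a vote that splits the cell does not include that last set, and so extends the chain. Thus all ranks~$\rho_i$ are less than~$t$. The nonnegative integer $\sum_iq_i(t-\rho_i)$ starts at~$kt$ and decreases with each refinement.
\end{proof}

Fix a state. A candidate $c\in P_i$ is \emph{active} in a vote~$v$ if $c\in v$ and~$v$ splits~$P_i$. Put
\[b_v=|v\cap S|+\sum_{i\colon P_i\subseteq v}q_i.\]
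For a fitting committee~$W$, let $j_v(W)$ be the number of its members that are active in~$v$. Then
\begin{equation}
\label{eq-count}
|v\cap W|=b_v+j_v(W).
\end{equation}
The \emph{value} of a candidate~$c$ in a cell is
\[u(c)=\sum_{v\colon c\text{ is active in }v}\bigl(f_v(b_v+1)-f_v(b_v)\bigr).\]
These terms are defined, by~\eqref{eq-count} applied to a fitting committee that includes~$c$. We call a fitting committee~$W$ \emph{clean} if every vote~$v$ satisfies $j_v(W)\le1$ or $|v\cap W|\le a+1$.

\begin{lemma}
\label{lem-linear}
Every fitting committee~$W$ satisfies
\[f(W)\le\sum_{v\in V}f_v(b_v)+\sum_{c\in W\setminus S}u(c).\]
Equality holds if~$W$ is clean.
\end{lemma}
\begin{proof}
A vote with $j_v(W)=0$ contributes $f_v(b_v)$ to both sides. For $j=j_v(W)\ge1$, concavity gives
\[f_v(b_v+j)\le f_v(b_v)+j\bigl(f_v(b_v+1)-f_v(b_v)\bigr).\]
This is an equality if $j=1$ or $b_v+j\le a+1$. Now sum over the votes.
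\end{proof}

\subsection{Valuable Candidates in General Position}
We next select valuable candidates of a cell so that no vote splitting the cell approves many of them. All candidates that we pass over will lie in a bounded number of pieces.

\begin{lemma}
\label{lem-top}
Given a cell~$P$ and integers~$N$ and~$t$, one can compute a family~$\F$ of at most $2(N+1)^t$ pieces of~$P$ and, unless~$\F$ covers~$P$, a set $T\subseteq P$ of size~$N$ such that:
\begin{enumerate}
\item[(1)] $\{c\}\in\F$ for every $c\in T$;
\item[(2)] $u(c)\ge u(c')$ for all $c\in T$ and $c'\in P\setminus\bigcup\F$;
\item[(3)] if~$E$ has height less than~$t$, then every vote that splits~$P$ has fewer than~$t$ members in~$T$.
\end{enumerate}
The computation takes $(N+1)^{O(t)}\|E\|$ steps.
\end{lemma}
\begin{proof}
Start with $\F=T=\emptyset$. Repeat the following until $|T|=N$ or~$\F$ covers~$P$.

Select a candidate~$c$ of largest value in $P\setminus\bigcup\F$. Add~$c$ to~$T$ and~$\{c\}$ to~$\F$. Then consider each set $Q\subseteq T$ with $c\in Q$ and $|Q|\le t$. If some vote includes~$Q$ and splits~$P$, choose one such vote~$z_Q$ and add $z_Q\cap P$ to~$\F$.

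Each set~$Q$ is considered once and needs one scan of the election. This gives the bounds on~$|\F|$ and on the running time. Property~(1) is immediate, and~(2) holds because $\bigcup\F$ only grows.

For~(3), suppose that a vote splitting~$P$ approves $c_1,\dots,c_t\in T$, listed in the order of their selection. Then the vote $z_j=z_{\{c_1,\dots,c_j\}}$ was chosen for every $j\le t$. For $j<t$, the piece $z_j\cap P$ entered~$\F$ before~$c_{j+1}$ was selected, so $c_{j+1}\notin z_j$. On the other hand, $c_{j+1}\in z_{j+1}\cap\dots\cap z_t$. Finally, $z_t\ne C$ since~$z_t$ splits~$P$. Hence
\[C\supsetneq z_t\supsetneq z_t\cap z_{t-1}\supsetneq\dots\supsetneq z_t\cap\dots\cap z_1,\]
and the height is at least~$t$.
\end{proof}

Property~(3) allows us to turn votes that include given pairs into votes that equal those pairs.

\begin{lemma}
\label{lem-trace}
Let $r=2t^4$, and let~$X$ and~$Y$ be sets of~$r$ candidates that are either equal or disjoint. Suppose that for every two-element set $\{x,y\}$ with $x\in X$ and $y\in Y$, there is a vote $v_{xy}\supseteq\{x,y\}$ with fewer than~$t$ members in each of~$X$ and~$Y$. Then there are sets $X'\subseteq X$ and $Y'\subseteq Y$ of size~$t$, equal if $X=Y$, such that
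\[v_{xy}\cap(X'\cup Y')=\{x,y\}\qquad\text{for all distinct }x\in X'\text{ and }y\in Y'.\]
\end{lemma}
\begin{proof}
Choose~$X'$ uniformly at random. Put $Y'=X'$ if $X=Y$, and otherwise choose~$Y'$ uniformly and independently. Given that~$x$ and~$y$ are chosen, any third candidate of $X\cup Y$ is chosen with probability at most $t/r$. Fewer than~$2t$ of these candidates lie in~$v_{xy}$, and at most~$t^2$ pairs $\{x,y\}$ are chosen. So the expected number of chosen pairs that violate the conclusion is less than $t^2\cdot2t\cdot t/r=1$.
\end{proof}

The following lemma is the only place where the two obstructions are used.

\begin{lemma}
\label{lem-clean}
There is a computable function $N=N(k,t,a)$, with $N(k,t,0)=(kt)^{O(t^8)}$, for which the following holds. Let~$E$ be $(t,a)$-tame, and fix a state. For each cell~$P_i$, let $T_i\subseteq P_i$ be a set of size~$N$ in which every vote that splits~$P_i$ has fewer than~$t$ members. Then some clean fitting committee is a subset of $S\cup\bigcup_iT_i$.
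\end{lemma}
\begin{proof}
Let $r=2t^4$. We first show that the following configuration cannot occur.
\begin{quote}
$(\ast)$ There are sets $X\subseteq T_i$ and $Y\subseteq T_j$ of size~$r$, with $X=Y$ if $i=j$, and a set~$A$ of~$a$ candidates outside $X\cup Y$. For all distinct $x\in X$ and $y\in Y$, some vote includes $A\cup\{x,y\}$ and splits both~$P_i$ and~$P_j$.
\end{quote}
Given~$(\ast)$, take~$X'$ and~$Y'$ from Lemma~\ref{lem-trace}, and delete all candidates outside $A\cup X'\cup Y'$. Every set $A\cup\{x,y\}$ with distinct $x\in X'$ and $y\in Y'$ is then a vote. If $i=j$, this shows that~$E$ contains~$\KK_t^a$. If $i\ne j$, a vote that separates~$P_i$ and~$P_j$ is a hub, and~$E$ contains an~$\HH_t^a$. Both conclusions contradict tameness.

\medskip\noindent\textbf{Case $a=0$.}
Put $s=(rk^2)^r$ and $N=s^r$. Define a graph on $\bigcup_iT_i$ by joining two candidates if they are active in a common vote. A fitting committee in $S\cup\bigcup_iT_i$ is clean if it spans no edge. As~$(\ast)$ does not occur, no~$T_i$ includes a clique of size~$r$, and there is no $K_{r,r}$ between~$T_i$ and~$T_j$ for $i\ne j$.

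We claim that each~$T_i$ includes an independent set~$I_i$ of size~$s$. Suppose not, and consider a subset of~$T_i$ of size at least~$s^e$, where $e\ge1$. A maximal independent set in this subset has fewer than~$s$ members and dominates it. So one of its members has at least $s^{e-1}$ neighbors in the subset. Passing to these neighbors~$r$ times, starting from~$T_i$, produces a clique of size~$r$. This proves the claim.

Now choose~$q_i$ members of each~$I_i$ uniformly at random, independently for different~$i$. By Lemma~\ref{lem-kst}, the expected number of edges among the chosen candidates is at most
\[\sum_{i<j}q_iq_j\cdot2r\,s^{-1/r}<\frac{k^2}{2}\cdot\frac{2r}{rk^2}=1.\]
Some choice spans no edge, and together with~$S$ it forms the required committee.

\medskip\noindent\textbf{Case $a\ge1$.}
We color each set $Q\subseteq\bigcup_iT_i$ of size at most $a+2$. Its color is the set of all triples $(S',i,j)$, with $S'\subseteq S$, such that some vote includes $S'\cup Q$ and splits both~$P_i$ and~$P_j$. There are at most $2^{k^22^k}$ colors. Take~$N$ and the sets~$T_i'$ from Lemma~\ref{lem-ramsey}, with $M=k+r+a$. Let~$W$ be any fitting committee in $S\cup\bigcup_iT_i'$.

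Suppose that~$W$ is not clean. Then some vote has two distinct active members $x_0\in W\cap T_i'$ and $y_0\in W\cap T_j'$, and includes a set~$A$ of~$a$ other members of~$W$. Thus $(A\cap S,i,j)$ belongs to the color of $(A\setminus S)\cup\{x_0,y_0\}$. The set $(A\setminus S)\cup\{x,y\}$ has the same color for all distinct $x\in T_i'\setminus A$ and $y\in T_j'\setminus A$. This gives~$(\ast)$, a contradiction.
\end{proof}

\subsection{The Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm-alg}]
For $t=2,3,\dots$ we run the following search from the initial state, with $N=N(k,t,a)$, until one run finishes without aborting.

At a state without cells, we record the committee~$S$. At any other state, we apply Lemma~\ref{lem-top} to each cell~$P_i$ and obtain a family~$\F_i$. If no~$\F_i$ covers its cell, we also obtain the sets~$T_i$. In that case we test the at most~$N^k$ fitting committees in $S\cup\bigcup_iT_i$, and abort the run if none is clean. Unless the run was aborted, we branch into all refinements along all pieces in $\bigcup_i\F_i$. We also abort the run if its depth exceeds~$kt$. A run that finishes returns the best committee it has recorded.

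\medskip\noindent\textbf{Correctness.}
Consider a run that finishes, and a state of this run that has at least one cell. Let~$W$ be a best committee among those that fit the state. We show that~$W$ can be chosen to meet a piece in $\bigcup_i\F_i$. This is clear if some~$\F_i$ covers~$P_i$, since $q_i\ge1$.

Otherwise, there is a clean fitting committee $W'\subseteq S\cup\bigcup_iT_i$. It meets a piece by Lemma~\ref{lem-top}(1). Suppose that~$W$ meets none. By Lemma~\ref{lem-top}(2), each of the~$q_i$ members of $W'\cap P_i$ is at least as valuable as each of the~$q_i$ members of $W\cap P_i$. Lemma~\ref{lem-linear} now gives
\[f(W)\le\sum_vf_v(b_v)+\sum_{c\in W\setminus S}u(c)\le\sum_vf_v(b_v)+\sum_{c\in W'\setminus S}u(c)=f(W').\]
So we may replace~$W$ by~$W'$.

It follows that a best committee for the state fits one of its children. By induction, the run records an optimal $k$-committee.

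\medskip\noindent\textbf{Running time.}
If~$E$ is $(t,a)$-tame, the run for~$t$ does not abort, by Lemmas~\ref{lem-depth}, \ref{lem-top}(3), and~\ref{lem-clean}. In the run for~$t$, a state has at most $2k^2(N+1)^t$ children and is processed in $(k+N)^{O(k+t)}\|E\|$ steps. The depth is at most $kt+1$. Hence the run takes $(k+N)^{O(kt^2)}\|E\|$ steps. The earlier runs obey the same bound with their own values of~$t$ and~$N$. For $a=0$, substituting $N=(kt)^{O(t^8)}$ gives the stated function.
\end{proof}

\begin{corollary}
\label{cor-tame}
For every Thiele rule~$\lambda$ with offset~$a$, \wind{$\lambda$} on $(t,a)$-tame elections is {\fpt} with respect to $k+t$. On $(t,0)$-tame elections, \wind{PAV}, \wind{CCAV}, and \wind{MAV} are {\fpt} with respect to $k+t$ and with respect to $\kb+t$.
\end{corollary}
\begin{proof}
The cases $k=0$ and $\kb=0$ are trivial. For a Thiele rule, let $f_v(j)=\lambda_1+\dots+\lambda_j$. For MAV, let $f_v(j)=\min\{0,\,d-|v|-k+2j\}$, so that the answer is positive exactly when the optimum is~$0$. All these functions are concave. For the parameter~$\kb$, we select the~$\kb$ losers instead, using the concave functions $j\mapsto f_v(|v|-j)$.
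\end{proof}

\section{Restricted Domains}
\label{sec-domains}

\subsection{Parameter~\texorpdfstring{$k$}{k}}
Our reductions share one construction. Fix a Thiele rule~$\lambda$ with offset~$a$. Let~$\Gamma$ be a graph on a set~$X$, let $\beta\colon X\to\mathbb{Z}_{\ge0}$, and let~$A$ be a set of~$a$ new candidates. The election $E(\Gamma,\beta)$ has candidates $A\cup X$ and the following votes:
\begin{itemize}
\item one vote $A\cup\{x,y\}$ for each edge $\{x,y\}$ of~$\Gamma$;
\item $|X|-\deg_\Gamma(x)+\beta(x)$ copies of $A\cup\{x\}$ for each $x\in X$;
\item $M$ copies of~$A$.
\end{itemize}
We will sometimes add hubs. In each case we put $M=kn'+1$, where~$n'$ is the number of all other votes, hubs included. A $k$-committee that misses a member of~$A$ then has score at most $M(a-1)\lambda_1+kn'\lambda_1<Ma\lambda_1$. So, for $k\ge a$, every optimal committee has the form $A\cup U$ with $U\subseteq X$. The score of $A\cup U$ in $E(\Gamma,\beta)$ is
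\begin{equation}
\label{eq-gadget}
\gamma+\lambda_1\sum_{x\in U}\beta(x)-(\lambda_1-\lambda_{a+2})\,e(U).
\end{equation}
Here $e(U)$ is the number of edges of~$\Gamma$ inside~$U$. The number~$\gamma$ equals $\lambda_1|X|(k-a)$ plus $a\lambda_1$ for each vote, so it does not depend on~$U$.

\begin{theorem}
\label{thm-k}
Let~$\lambda$ be a Thiele rule with offset~$a$ and infinitely many distinct weights. Let~$\D$ be a domain that is subgraph-closed or has bounded height. With respect to~$k$, \wind{$\lambda$} on~$\D$ is {\wah} if~$\D$ is $a$-obstructed, and {\fpt} otherwise.
\end{theorem}
\begin{proof}
Suppose that~$\D$ is not $a$-obstructed. By Observation~\ref{obs-height}, it has bounded height. So there is a~$t$ for which all its elections are $(t,a)$-tame, and Corollary~\ref{cor-tame} applies.

Now let~$\D$ be $a$-obstructed. There are only $a+2$ families of obstructions, and each member of a family contains the smaller ones. Hence~$\D$ includes an entire family.

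\medskip\noindent\textbf{Cliques.}
Suppose that~$\D$ includes every~$\KK_t^a$. Let $(\Gamma,\kappa)$ be an instance of \textsc{Independent Set} with vertex set~$X$, where $|X|\ge\kappa$. Deleting two candidates outside~$A$ from $\KK^a_{|X|+2}$ leaves all votes of the forms $A\cup\{x,y\}$, $A\cup\{x\}$, and~$A$. Therefore $E(\Gamma,0)\in\D$. Put $k=a+\kappa$. By~\eqref{eq-gadget}, the optimal score is at least~$\gamma$ if and only if~$\Gamma$ has an independent set of size~$\kappa$.

\medskip\noindent\textbf{Bicliques with a hub.}
Suppose that, for a fixed $a'\le a$ and every~$t$, the domain includes the~$\HH_t^a$ with $|A'|=a'$. We reduce from the problem in Lemma~\ref{lem-lin}. Let~$G$ be a bipartite graph with sides~$L$ and~$R$, each of size at least~$\kappa$.

We may assume that $\lambda_{a'+\kappa}>\lambda_{a'+\kappa+1}$. Indeed, this holds for infinitely many~$\kappa$. Moreover, we can increase~$\kappa$ by one without changing the answer, by adding to each side a vertex adjacent to the entire other side. Compute positive integers~$\mu$ and~$\nu$, depending only on~$\kappa$, such that
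\[\mu\lambda_{a'+\kappa}>\nu\lambda_1>\mu\lambda_{a'+\kappa+1}.\]
Let~$\Gamma$ join $x\in L$ and $y\in R$ exactly when~$G$ does not. Let~$\beta$ be~$0$ on~$L$ and~$\nu$ on~$R$. Add~$\mu$ copies of $A'\cup L$ to $E(\Gamma,\beta)$, and put $k=a+2\kappa$. This election is in~$\D$: start from~$\HH_t^a$ with $t>\max\{|L|,|R|\}$, delete the spare candidates, and then delete and duplicate votes.

Let $|U|=2\kappa$ and $j=|U\cap L|$. Up to a known additive constant, the score of $A\cup U$ is
\[\varphi(j)-(\lambda_1-\lambda_{a+2})\,e(U),\qquad\text{where}\quad\varphi(j)=\sum_{i=1}^{j}\bigl(\mu\lambda_{a'+i}-\nu\lambda_1\bigr).\]
The summands of~$\varphi$ are positive for $i\le\kappa$ and negative for $i>\kappa$. So the value $\varphi(\kappa)$ is reached if and only if $j=\kappa$ and $e(U)=0$. This says that~$U$ spans a $K_{\kappa,\kappa}$ in~$G$.
\end{proof}

The reduction for cliques works for every Thiele rule, and a large~$\HH_t^a$ has a large vote. Thus, on domains with bounded~$\dv$, the dichotomy holds for every Thiele rule, including CCAV.

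For MAV and the parameter~$k$, bounded height suffices. The proof adapts the known approach to covering problems of bounded semi-ladder index~\cite{FPST,Gui}.

\begin{theorem}
\label{thm-mav}
\wind{MAV} is {\fpt} with respect to~$k$ plus the height. Hence it is {\fpt} with respect to~$k$ on every subgraph-closed domain other than the domain of all elections, where it is {\wbh}.
\end{theorem}
\begin{proof}
A $k$-committee~$W$ is a solution if and only if $|v\cap W|\ge(|v|+k-d)/2$ for all votes~$v$. We search through the states of Section~\ref{sec-alg}. If $b_v\ge(|v|+k-d)/2$ for all~$v$, every fitting committee is a solution. Otherwise, pick a vote~$v$ for which this fails. By~\eqref{eq-count}, every fitting solution meets one of the pieces $v\cap P_i$ such that~$v$ splits~$P_i$. We branch into the at most~$k^2$ refinements along these pieces. Lemma~\ref{lem-depth} bounds the depth. The second statement follows from Observation~\ref{obs-height} and the \textsf{W[2]}-hardness proved in~\cite{MNS}.
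\end{proof}

\subsection{Parameter~\texorpdfstring{$\kb$}{m-k}}
If a domain includes every~$\KK_t$, then it includes all elections whose votes have size two. On these, \wind{PAV} and \wind{CCAV} are {\wah} with respect to~$\kb$~\cite{YW}. For PAV the second obstruction is hard as well, so the boundary for losers is the same as that for winners.

\begin{theorem}
\label{thm-pav-dual}
Let~$\D$ be a domain that is subgraph-closed or has bounded height. With respect to~$\kb$, \wind{PAV} on~$\D$ is {\wah} if~$\D$ is $0$-obstructed, and {\fpt} otherwise.
\end{theorem}
\begin{proof}
Tractability again follows from Observation~\ref{obs-height} and Corollary~\ref{cor-tame}. It remains to prove hardness when~$\D$ includes every~$\HH_t$.

Let $(G,\kappa)$ be an instance of the problem in Lemma~\ref{lem-lin}, with sides~$L$ and~$R$. Adding isolated vertices, we may assume that $|L|=|R|=s\ge2\kappa$. As before, let~$\Gamma$ consist of the pairs between~$L$ and~$R$ that are not edges of~$G$. The candidates are $L\cup R$, and we create:
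\begin{itemize}
\item two copies of every edge of~$\Gamma$;
\item $s-\deg_\Gamma(x)$ copies of~$\{x\}$ for each candidate~$x$, and two more if $x\in R$;
\item $2s-2\kappa+1$ copies of~$L$.
\end{itemize}
This election arises from $\HH_{s+1}$ by deletions and duplications, so it belongs to~$\D$. Put $\kb=2\kappa$.

Consider a set~$U$ of~$2\kappa$ losers, and let $j=|U\cap L|$. We compare the score of $C\setminus U$ with that of~$C$. The two copies of an edge together lose~$1$ if one endpoint is in~$U$, and~$3$ if both are. Hence the total loss is
\[2\kappa s+4\kappa+e(U)+\psi(j),\qquad\text{where}\quad\psi(j)=\sum_{i=1}^{j}\left(\frac{2s-2\kappa+1}{s-i+1}-2\right).\]
The summands of~$\psi$ are negative for $i\le\kappa$ and positive for $i>\kappa$. So the loss is at most $2\kappa s+4\kappa+\psi(\kappa)$ if and only if $j=\kappa$ and $e(U)=0$, that is, if and only if~$U$ spans a $K_{\kappa,\kappa}$ in~$G$.
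\end{proof}

For CCAV, hubs are irrelevant when few candidates lose, and no assumption on the domain is needed.

\begin{theorem}
\label{thm-cc-dual}
Let~$\D$ be any domain. With respect to~$\kb$, \wind{CCAV} on~$\D$ is {\wah} if~$\D$ includes every~$\KK_t$, and {\fpt} otherwise.
\end{theorem}
\begin{proof}
Hardness was noted above. Suppose that $\KK_t\notin\D$. A vote with more than~$\kb$ members meets every $k$-committee, so we may delete it and decrease~$d$ by one. The remaining election has height at most $\kb+1$, and it contains neither~$\KK_t$ nor~$\HH_{\kb+1}$. It is therefore $(\max\{t,\kb+2\},0)$-tame, and Corollary~\ref{cor-tame} applies.
\end{proof}

\section{Structural Parameters}
\label{sec-par}
We now return to the setting of Yang and Wang, in which a parameter is measured on the whole incidence graph, repeated votes included. By a \emph{structural parameter} we mean a computable, isomorphism-invariant function~$p$ from elections to nonnegative integers with two properties:
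\begin{itemize}
\item passing to a subgraph does not increase~$p$;
\item there is a computable nondecreasing function~$\eta$ such that $p(E')\le\eta(p(E))$ whenever~$E'$ arises from~$E$ by adding one vote.
\end{itemize}
Examples are $m$, $n$, $\dc$, $\omega$, $\alpha$, and the degeneracy of the incidence graph.

\subsection{The Biclique Number}
Let $\sigma_a(E)$ be the largest~$t$ such that~$\BB_t^a$ is a subgraph of~$E$, or~$0$ if there is none. Write $\sigma=\sigma_0$. Adding a vote increases~$\sigma_a$ by at most one, so~$\sigma_a$ is a structural parameter.

\begin{corollary}
\label{cor-sigma}
For every Thiele rule~$\lambda$ with offset~$a$, \wind{$\lambda$} is {\fpt} with respect to $k+\sigma_a$. Moreover, \wind{PAV}, \wind{CCAV}, and \wind{MAV} are {\fpt} with respect to $k+\sigma$ and with respect to $\kb+\sigma$.
\end{corollary}
\begin{proof}
Let $t=\sigma_a(E)+1$ and $s=t^2+2t+a$. The graph~$\BB_t^a$ is a subgraph of $\KK_{2t}^a$, of every~$\HH_t^a$, and of $K_{s,s}$. By Observation~\ref{obs-height}, the election~$E$ is $(2s,a)$-tame. Apply Corollary~\ref{cor-tame}.
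\end{proof}

In~$\BB_t$ every candidate has degree~$t$, and the treewidth is at least~$t$. Hence $\sigma\le\dc$ and $\sigma\le\omega$. In particular, \wind{PAV} is {\fpt} with respect to $\kb+\dc$, the case left open in~\cite{YW}.

The result also applies outside voting. \textsc{Partial Dominating Set} asks for~$k$ vertices of a graph whose closed neighborhoods cover as many vertices as possible.

\begin{corollary}
\label{cor-pds}
On graphs~$G$ that do not have the once-subdivided $K_{t,t}$ as a subgraph, \textsc{Partial Dominating Set} can be solved in $g(k,t)\cdot(|V(G)|+|E(G)|)$ steps, for a computable function~$g$.
\end{corollary}
\begin{proof}
Consider CCAV on the election whose candidates are the vertices and whose votes are the closed neighborhoods. Suppose that it has~$\BB_s$ as a subgraph, where $s=2t^2+1$. Then there are~$2s$ distinct vertices $x_i,y_j$, and~$s^2$ distinct vertices~$z_{ij}$, such that the closed neighborhood of~$z_{ij}$ includes~$x_i$ and~$y_j$.

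Call $(i,j)$ bad if~$z_{ij}$ is one of the first~$2s$ vertices. There are at most~$2s$ bad pairs. Choose~$t$ indices~$i$ and~$t$ indices~$j$ at random. The expected number of bad pairs among them is at most $2s(t/s)^2<1$. A choice without bad pairs gives a once-subdivided $K_{t,t}$ in~$G$, a contradiction. So $\sigma<s$, and Theorem~\ref{thm-alg} applies as in the proof of Corollary~\ref{cor-sigma}.
\end{proof}

Every nowhere dense class satisfies this hypothesis for some~$t$. So does the class of all graphs obtained by subdividing each edge twice, which is not nowhere dense.

\subsection{Optimality of the Biclique Number}
A structural parameter~$p$ is unbounded on the elections $\BB_1^a,\BB_2^a,\dots$ if and only if~$\sigma_a$ is bounded by a computable function of~$p$. For the forward direction, given the value~$p(E)$, search for a~$t$ with $p(\BB_t^a)>p(E)$; monotonicity then gives $\sigma_a(E)<t$. The converse holds because $\sigma_a(\BB_t^a)\ge t$. The next theorem therefore says that, unless $\fpt=\textsf{W[1]}$, the parameter~$\sigma_a$ is the weakest structural parameter that works.

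\begin{theorem}
\label{thm-par}
Let~$p$ be a structural parameter.
\begin{enumerate}
\item[(1)] Let~$\lambda$ be a Thiele rule with offset~$a$. With respect to $k+p$, \wind{$\lambda$} is {\fpt} if $p(\BB_t^a)$ is unbounded in~$t$, and {\wah} otherwise.
\item[(2)] With respect to $\kb+p$, \wind{PAV} is {\fpt} if $p(\BB_t)$ is unbounded in~$t$, and {\wah} otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Both tractability claims follow from Corollary~\ref{cor-sigma}. For hardness, suppose that $p(\BB_t^a)\le p_0$ for all~$t$, where $a=0$ in~(2). Let $(G,\kappa)$ be an instance of \textsc{Clique}.

Create disjoint \emph{groups} $L_1,\dots,L_\kappa,R_1,\dots,R_\kappa$, each consisting of two copies of every vertex of~$G$. Let~$s$ be their common size and~$X$ their union. We define a bipartite graph~$\Gamma$ on~$X$. A copy of~$x$ in~$L_i$ is joined to a copy of~$y$ in~$R_j$ unless one of the following holds:
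\begin{itemize}
\item $i=j$ and $x=y$;
\item $i\ne j$ and $\{x,y\}$ is an edge of~$G$.
\end{itemize}
All degrees in~$\Gamma$ are even. The graph~$G$ has a clique of size~$\kappa$ if and only if~$\Gamma$ has an independent set with exactly one member in each group. We call such a set \emph{good}.

\medskip\noindent\textbf{Winners.}
Take $E(\Gamma,0)$, add a hub $A\cup Y$ for each group~$Y$, and put $k=a+2\kappa$. For a committee $A\cup U$, this hub contributes at most $\lambda_1(a+|U\cap Y|)$. Since $\lambda_{a+2}<\lambda_1$, equality holds exactly when $|U\cap Y|\le1$. By~\eqref{eq-gadget}, the total score is at most $\gamma+2\kappa(a+1)\lambda_1$, with equality if and only if~$U$ is good.

\medskip\noindent\textbf{Losers.}
Take the candidates~$X$, one vote for each edge of~$\Gamma$, and $|X|-\deg_\Gamma(x)/2$ copies of~$\{x\}$ for each $x\in X$. Add each group as a hub, and put $\kb=2\kappa$. When a set~$U$ of~$2\kappa$ candidates is removed from the committee~$X$, the votes other than the hubs lose $2\kappa|X|+e(U)/2$ in PAV score. A hub~$Y$ loses at least $|U\cap Y|/s$, with equality exactly when $|U\cap Y|\le1$. So the total loss is at least $2\kappa|X|+2\kappa/s$, with equality if and only if~$U$ is good.

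\medskip
In both constructions, the election without its hubs is a subgraph of~$\BB_t^a$ for large~$t$. To see this, note that each edge of~$\Gamma$ is used once. Each copy of $A\cup\{x\}$ can be obtained from a vote $A\cup\{x,y\}$ with its own spare candidate~$y$, and each copy of~$A$ from its own pair of spare candidates. There are~$2\kappa$ hubs. Hence~$p$ is at most the result of applying~$\eta$ to~$p_0$ exactly~$2\kappa$ times, which is a computable function of~$\kappa$. Both constructions are therefore parameterized reductions.
\end{proof}

\section{Conclusion}
\label{sec-con}
On subgraph-closed domains and on domains of bounded height, the parameterized complexity of PAV is decided by two obstructions, whether one counts the winners or the losers. Among structural parameters in the sense of Section~\ref{sec-par}, every Thiele rule has a weakest one that gives tractability together with~$k$, unless $\fpt=\textsf{W[1]}$. To decide whether a new parameter of this kind helps, it suffices to evaluate it on the elections~$\BB_t^a$.

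We have not classified the subgraph-closed domains for CCAV with respect to~$k$, or for MAV with respect to~$\kb$. For CCAV the answer differs from that for PAV. Consider the smallest domain that includes all~$\HH_t$. Apart from the copies of one vote~$v$, the votes of an election in this domain are empty sets, singletons, or edges of a bipartite graph. We may either delete all candidates of~$v$, or elect one of them and delete the votes it satisfies. Each of these at most $m+1$ cases leaves a $(4,0)$-tame election. So CCAV is {\fpt} with respect to~$k$ on this domain, while PAV is {\wah}.

\begin{openquestion}
On which subgraph-closed domains is \wind{CCAV} {\fpt} with respect to~$k$? On which is \wind{MAV} {\fpt} with respect to~$\kb$?
\end{openquestion}

Our hardness proofs apply to all domains, but the analysis of our algorithm needs bounded height. The interval domains show that this condition is not necessary for tractability.

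\begin{openquestion}
On which domains of unbounded height is \wind{PAV} {\fpt} with respect to~$k$?
\end{openquestion}

\begin{thebibliography}{99}\small

\bibitem{AFS} O.~Amini, F.~V. Fomin, and S.~Saurabh. Implicit branching and parameterized partial cover problems. \emph{J. Comput. Syst. Sci.}, 77(6):1159--1171, 2011.

\bibitem{ALSV} D.~Avramidis, A.~Lassota, U.~Schmidt-Kraepelin, and A.~Vetta. Computing Thiele rules on interval elections and their generalizations. arXiv:2605.03067, 2026.

\bibitem{AGG} H.~Aziz, S.~Gaspers, J.~Gudmundsson, S.~Mackenzie, N.~Mattei, and T.~Walsh. Computational aspects of multi-winner approval voting. In \emph{AAMAS}, 2015.

\bibitem{BMR} J.~Balab\'an, D.~Mock, and P.~Rossmanith. Solving partial dominating set and related problems using twin-width. In \emph{MFCS}, 2025.

\bibitem{BSU} N.~Betzler, A.~Slinko, and J.~Uhlmann. On the computation of fully proportional representation. \emph{J. Artif. Intell. Res.}, 47:475--519, 2013.

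\bibitem{CFK} M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{DMR} J.~Dreier, D.~Mock, and P.~Rossmanith. Evaluating restricted first-order counting properties on nowhere dense classes and beyond. In \emph{ESA}, 2023. arXiv:2307.01832.

\bibitem{FPST} G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk. Progressive algorithms for domination and independence. In \emph{STACS}, 2019.

\bibitem{GV} P.~A. Golovach and Y.~Villanger. Parameterized complexity for domination problems on degenerate graphs. In \emph{WG}, 2008.

\bibitem{GRS} R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer. \emph{Ramsey Theory}. Wiley, 2nd edition, 1990.

\bibitem{GKS} M.~Grohe, S.~Kreutzer, and S.~Siebertz. Deciding first-order properties of nowhere dense graphs. \emph{J. ACM}, 64(3), 2017.

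\bibitem{Gui} S.~Guillemot. Parameterized covering in semi-ladder-free hypergraphs. arXiv preprint, 2023.

\bibitem{GJS} S.~Gupta, P.~Jain, S.~Saha, S.~Saurabh, and A.~Upasana. More efforts towards fixed-parameter approximability of multiwinner rules. arXiv:2505.12699, 2025.

\bibitem{JKP} P.~Jain, L.~Kanesh, F.~Panolan, S.~Saha, A.~Sahu, S.~Saurabh, and A.~Upasana. Parameterized approximation scheme for biclique-free Max $k$-Weight SAT and Max Coverage. In \emph{SODA}, 2023.

\bibitem{KSS} R.~Kar, S.~Saha, and A.~Sahu. Parameterized approximation for minimizing uncovered elements and unsatisfied constraints. arXiv:2611.17951, 2026.

\bibitem{KST} T.~K\H{o}v\'ari, V.~T. S\'os, and P.~Tur\'an. On a problem of K.~Zarankiewicz. \emph{Colloq. Math.}, 3:50--57, 1954.

\bibitem{LS} A.~Lassota and K.~Sornat. Algorithms for structured elections under Thiele voting rules. In \emph{AAAI}, 2026. arXiv:2607.28575.

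\bibitem{Lin} B.~Lin. The parameterized complexity of the $k$-biclique problem. \emph{J. ACM}, 65(5), 2018.

\bibitem{MS} P.~Manurangsi and K.~Sornat. Polynomial-time algorithm for Thiele voting rules with voter interval preferences. arXiv:2604.05953, 2026.

\bibitem{MNS} N.~Misra, A.~Nabeel, and H.~Singh. On the parameterized complexity of minimax approval voting. In \emph{AAMAS}, 2015.

\bibitem{Pet} D.~Peters. Single-peakedness and total unimodularity: New polynomial-time algorithms for multi-winner elections. In \emph{AAAI}, 2018.

\bibitem{YW} Y.~Yang and J.~Wang. Parameterized complexity of multiwinner determination: More effort towards fixed-parameter tractability. \emph{Auton. Agents Multi-Agent Syst.}, 37(2), 2023. arXiv:2107.04685.

\end{thebibliography}
\end{document}
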